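\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\TT}{^\top}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\trho}{\tilde\rho}

\begin{document}

\title{Aliasing of the correlation in network disturbance models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Gaussian network disturbance model with $n$ vertices and $m$ regressors, Barbour and
Reinert relate the precision with which the correlation~$\rho$ is estimated to an explicit
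trace~$v(\rho)$. They assume row normalized weights, an intercept, leverages of order~$1/n$,
and $|\rho|$ bounded away from~$1$. Under these assumptions, for every $m\ge2$, we construct
trees and designs for which $v$ is of order~$n$ throughout the parameter range, but for which no
estimator of~$\rho$, and no list of $m-1$ candidate values, is consistent. On weighted networks, any
$m$ prescribed values of~$\rho$ can be made almost indistinguishable. The number~$m$ is sharp,
provided that the weight matrix also has real eigenvalues, or that $\rho$ is restricted to be
non-negative. An explicit list of $m$ candidates then contains one within
$O_P(\max\{1,v(\rho)\}^{-1/2})$ of the truth. For each such network and design, we determine
the local minimax rate in probability among lists of bounded length, and show that this list attains it.
\end{abstract}

\noindent{\bf Keywords:} Network disturbance, spatial error model, minimax lower bound, list estimation.

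\medskip\noindent
{\bf MSC subject classification:} 91D30; 62C20, 62J05, 62M30.

\section{Introduction}\label{intro}

In the network disturbance model \cite{Doreian,Ord}, the observations at the $n$ vertices of a
network satisfy
\begin{equation}\label{model}
   y = X\beta+\e,\qquad K_\rho\e=\sigma\nu,\qquad K_\rho:=I-\rho W .
\end{equation}
The $n\times m$ design matrix~$X$ and the weight matrix~$W$ are known, $\nu$ is a standard normal
vector, and $\beta$, $\sigma>0$ and~$\rho$ are parameters. The usual weights are $W=D^{-1}A$, where
$A$ is a symmetric, possibly weighted, adjacency matrix and $D$ is the diagonal matrix of its row sums.

Barbour and Reinert~\cite{BR} use the Cram\'er--Rao inequality to explain why $\rho$ is hard to
estimate in dense networks. They also find that the regression can remove most of the
information about~$\rho$, as happens for certain designs on unions of stars. They measure what is left by
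\begin{equation}\label{v-def}
   v(\rho):=\Tr\{(Z_\rho Z_\rho\TT+Z_\rho^2)(I-H_\rho)\},\qquad Z_\rho:=WK_\rho^{-1},
\end{equation}
where $H_\rho$ is the orthogonal projection onto the column space of~$K_\rho X$. Their Conclusion~3
concerns row normalized weights and a fixed number of regressors, including an intercept, with
leverages of order~$1/n$ and with $|\rho|$ bounded away from~$1$. It gives
$\max\{1,v(\rho)\}^{-1/2}$ as the scale of variation of the maximum likelihood estimator. The
derivation is an approximate one, based on linearizing the likelihood equation at the true value. We
ask how much of it can be turned into a guarantee, if any method of estimation is allowed.

Standard consistency theorems for spatial autoregressions restrict the column sums of~$W$.
They are bounded in Lee~\cite{Lee}, and may grow like powers of~$n$ smaller than the first in
Pesaran and Yang~\cite{PY} and in Lee, Yang and Yu~\cite{LYY}. The setting of~\cite{BR} has no
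such restriction. On the negative side, Martellosio~\cite{Mart} describes combinations of $W$ and~$X$
for which identification from the mean, or from invariant statistics, fails. Hayes and Levin~\cite{HL} and Wang and
Jadbabaie~\cite{WJ} show that identified peer effects can be hard or impossible to estimate when the degrees grow. In these
results, as in those of~\cite{BR}, the difficulty is a shortage of information about small changes in the parameter.

The obstacle exhibited here is of a different kind. The data can locate~$\rho$ very precisely,
but only up to a choice among $m$ well separated values, which we call aliases. To count them, we allow an estimator to
return a short list, as in list decodable learning~\cite{BBV,CSV}. The algebra behind the aliases is familiar:
the model is a regression of~$y$ on $Wy$, $X$ and~$WX$ with a non-linear common factor
restriction~\cite{Burridge}, and the sum of squares in its time series analogue can have several
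minima~\cite{DGL}. Several minima do not by themselves prevent consistent estimation. Our point is that, on a network,
it may be impossible to choose among them by any method.

The assumptions are stated in Section~\ref{details}. They are those of~\cite{BR} just described,
together with the requirement that $W$ has real eigenvalues, as $D^{-1}A$ always does, or else that $\rho$
is restricted to be non-negative. In Section~\ref{limit}, we define from~$v$ a scale
$\delta(\rho)\le\max\{1,v(\rho)\}^{-1/2}$, and prove that no list of bounded length can improve on it in the
local minimax sense (Theorem~\ref{T-lower}). Section~\ref{examples} contains the two main constructions. In both, $v$ is
everywhere of order~$n$, the largest order possible. The first is a one way layout on a tree made
of $m+1$ stars, for which no list of $m-1$ candidates is consistent (Theorem~\ref{T-tree}). Thus three stars, an intercept
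and one binary covariate suffice to defeat every point estimator. In the second, the edges are weighted, and no rule can choose among $m$
prescribed values of~$\rho$ appreciably better than by guessing (Theorem~\ref{T-chain}).
In Section~\ref{estimation}, we show that nothing worse can happen: for every network and design satisfying
the assumptions, the local minima of an explicit polynomial give at most $m$ candidates, one of which is within
$O_P(\delta(\rho))$ of~$\rho$ (Theorem~\ref{T-upper}). Two calculations needed for this are carried out in the Appendix.

\section{Details of the model}\label{details}

The correlation ranges over a fixed compact interval $\cR\subset(-1,1)$ of positive length. We use the
following assumptions.
\begin{description}
\item[(A1)] $W$ is non-negative, has zero diagonal and satisfies $W\bone=\bone$. The matrix $X$ has rank~$m$,
 and $\bone$ belongs to its column space.
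\item[(A2)] $(H_s)_{ii}\le\kappa/n$ for all $i$ and all $s\in\cR$.
\item[(A3)] Either all the eigenvalues of $W$ are real, or $\cR\subset[0,1)$.
\end{description}
In \cite[Section~4.3]{BR}, the vectors of an orthonormal basis for the range of~$H_s$ are required to have entries of
order~$n^{-1/2}$. For fixed~$m$, this requirement, imposed throughout~$\cR$, is equivalent to~(A2).

Except in Section~\ref{examples}, $c$ and $C$ denote positive constants depending only on $m$, $\kappa$
and~$\cR$. The notation $U=O_P(U')$ means that, for each $\eta>0$, we have $\pr(|U|\le C_\eta U')\ge1-\eta$,
where $C_\eta$ depends only on $\eta,m,\kappa$ and~$\cR$. A {\it $k$-list\/} is a measurable rule $\cL$ that assigns to the data a
non-empty set of at most $k$ real numbers. Its error is $\dist(\rho,\cL)$, so that a $1$-list is an ordinary estimator.
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest
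absolute row sum, and
\[
   P_s:=I-H_s,\qquad V(s):=\|P_sZ_s\|_F .
\]

By (A2), every entry of $H_s$ has modulus at most $\kappa/n$. Hence $K_s$, $K_s^{-1}$, $Z_s$ and~$P_s$ all
have $\|\cdot\|_\infty$ at most~$C$. For any $n\times n$ matrix $M$, the entries of $MH_s$ are bounded by
$\kappa\|M\|_\infty/n$, and so
\begin{equation}\label{lev}
   \|MH_s\|_F\le\kappa\|M\|_\infty,\qquad |\Tr(MH_s)|\le\kappa\|M\|_\infty .
\end{equation}
Assumption (A3) is used only through the inequality
\begin{equation}\label{concave}
   n\Tr(Z_s^2)\ \ge\ (\Tr Z_s)^2,\qquad s\in\cR .
\end{equation}
For real eigenvalues, this is Cauchy--Schwarz. For $s\ge0$, the matrix $Z_s$ is non-negative, so that
$\Tr(Z_s^2)\ge\sum_i(Z_s)_{ii}^2$, and Cauchy--Schwarz applies again. Now
\[
   v(s)-V(s)^2=\Tr(Z_s^2)-\Tr(Z_s^2H_s)=\Tr\{(P_sZ_s)^2\}+\Tr(Z_sP_sZ_sH_s).
\]
With \eqref{lev}, \eqref{concave} and $\|Z_s\|_F\le\sqrt n\,\|Z_s\|_\infty$, this gives
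\begin{equation}\label{vV}
   V(s)^2-C\ \le\ v(s)\ \le\ 2V(s)^2+C,\qquad V(s)\le C\sqrt n .
\end{equation}
We also need the derivative $P_s'=P_sZ_sH_s+H_sZ_s\TT P_s$, computed in \cite[Appendix~A.1]{BR}. Since
$K_s'=-Z_sK_s$, it yields
\begin{equation}\label{deriv}
   \|P_s'\|_F\le C,\qquad P_s\,(P_sK_s)'=-P_sZ_sP_sK_s .
\end{equation}

\section{A general limit to the precision of a list}\label{limit}

The relevant scale takes account of the values of $v$ near the true parameter. For $t\in\cR$, define
\begin{equation}\label{delta}
   \delta(t):=\max\bigl\{h\in(0,1]\colon\ h^2v(s)\le1\ \text{ for all } s\in\cR \text{ with } |s-t|\le h\bigr\}.
\end{equation}
It follows from the definition that $|\delta(s)-\delta(t)|\le|s-t|$, and, using~\eqref{vV}, that
\begin{equation}\label{delta-range}
   cn^{-1/2}\ \le\ \delta(t)\ \le\ \max\{1,v(t)\}^{-1/2}.
\end{equation}
By continuity, if $\delta(t)<1$, then $v(s)=\delta(t)^{-2}$ for some $s\in\cR$ with $|s-t|\le\delta(t)$.

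\paragraph{Removing the regression coefficients.}
Take $\sigma=1$, and let $b:=(X\TT X)^{-1}X\TT\e$. Observing $y$ is equivalent to observing the pair
$(\e-Xb,\ \beta+b)$ of ordinary least squares residuals and coefficients. Let $\Pi_s$ be the law of the residuals when
$\rho=s$. If $\beta$ is uniform on $[-B,B]^m$ and independent of~$\e$, then conditioning on~$\e$ shows that replacing
$\beta+b$ by~$\beta$ changes the law of the pair by at most $\sqrt m\,\ex|b|/(2B)$ in total variation.

Suppose that $s_1,\dots,s_r\in\cR$ are at mutual distances at least~$2a$, and that $\Pi$ is any law for the
residuals. For a $k$-list~$\cL$, at most $k$ of the events $\{\dist(s_j,\cL)<a\}$ can occur together. So one of them has
probability at most $k/r$ under the product of $\Pi$ and the uniform law. Hence there are $j$ and
$\beta\in[-B,B]^m$ such that
\begin{equation}\label{list-bound}
   \pr_{s_j,\beta}\{\dist(s_j,\cL)<a\}\ \le\ \frac kr+\dtv(\Pi_{s_j},\Pi)+\frac{\sqrt m\,\ex_{s_j}|b|}{2B}.
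\end{equation}

\paragraph{Nearby values of the correlation.}
Integrating out the directions in the column space of~$X$ shows that $\Pi_s$ has density proportional to
$\exp\{-\frac12|P_sK_sx|^2\}$ on its orthogonal complement. By~\eqref{deriv}, the score under~$\Pi_s$ is
$\nu\TT P_sZ_sP_s\nu$, less its mean, and so has variance at most $2V(s)^2$. If $|s-t|\le\delta(t)$, this is at
most $C\delta(t)^{-2}$, by \eqref{vV} and~\eqref{delta}. Integrating the derivative of the density between $t$ and~$s$ gives
\[
   \dtv(\Pi_s,\Pi_t)\le C|s-t|/\delta(t).
\]
We can therefore choose $r=4k$ points of~$\cR$, all within $\delta(t)/2$ of~$t$ and at mutual distances at least
$2c\delta(t)/k$, with $\dtv(\Pi_{s_j},\Pi_t)\le1/8$ for each~$j$. Take $\Pi=\Pi_t$ in~\eqref{list-bound}, and $B$ so large that the last
term is at most $1/8$ for each~$j$. This proves the following bound.

\begin{theorem}\label{T-lower}
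Assume {\rm(A1)--(A3)}, and let $\sigma=1$ be known. For every $t\in\cR$ and every $k$-list~$\cL$, there are
$\rho\in\cR$ with $|\rho-t|\le\delta(t)/2$ and $\beta\in\re^m$ such that
\[
   \pr_{\rho,\beta}\{\dist(\rho,\cL)\ge c\,\delta(t)/k\}\ \ge\ 1/2 .
\]
For any such $\rho$, we have $\delta(t)/2\le\delta(\rho)\le3\delta(t)/2$.
\end{theorem}

\section{Networks with aliases}\label{examples}

We now show that lists shorter than~$m$ can fail completely, even when $\delta$ is of order~$n^{-1/2}$
throughout~$\cR$. In this section, $m\ge2$ and $\sigma=1$. The networks are indexed by an integer
$N\to\infty$ with $N\asymp n$, and constants may depend on anything that is held fixed as $N$ grows.

\subsection{A one way layout on a tree}\label{tree}

{\bf Example 1.} Take $m+1$ stars, labelled $0,1,\dots,m$, each with $N$ leaves. Join their centres in a
path, and let $W=D^{-1}A$. The parameters are $\beta_0,\dots,\beta_{m-1}$, and we use the convention
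$\beta_{-1}=\beta_m=\beta_0$. The design is specified by
\[
   \text{mean $\beta_l$ at the centre of star $l$},\qquad \text{mean $\beta_{l-1}$ at its leaves},\qquad 0\le l\le m .
\]
The columns of $X$ are thus the indicators of a partition of the vertices into $m$ groups, and (A1) and~(A3) hold.
The graph is of the kind in Example~2 of~\cite{BR}. There, each star has its own column in the
design, which makes $v(0)$ small. Here, the labels of centres and leaves are out of step.

\paragraph{The leverages and the information.}
On the leaves of star~$l$, the vector $K_sX\beta$ takes the value
\begin{equation}\label{T-map}
   (T_s\beta)_l:=\beta_{l-1}-s\beta_l,\qquad 0\le l\le m.
\end{equation}
The equation for $l=0$ determines $\beta_0=\beta_m$, and those for $l=m,m-1,\dots,2$ then determine
$\beta_{m-1},\dots,\beta_1$ in turn. So $T_s$ has a left inverse, smooth and bounded for $s\in\cR$. It follows that
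\begin{equation}\label{tree-lev}
   \max_i|(K_sX\beta)_i|\le2|\beta|\le CN^{-1/2}|K_sX\beta| .
\end{equation}
Since $(H_s)_{ii}$ is the maximum of $u_i^2$ over unit vectors $u$ in the range of~$H_s$, this proves~(A2).
The range of $T_s$ is a hyperplane in $\re^{m+1}$, and a telescoping sum shows that it is orthogonal to
\[
   \alpha(s):=\bigl(-(1+s+\dots+s^{m-1}),\,1,\,s,\,\dots,\,s^{m-1}\bigr)\TT .
\]

Let $z_l$ be the error $\e$ at the centre of star~$l$, and let $N^{-1/2}\zeta_l$ be the average of $\nu$ over its
leaves. The average error at these leaves is $\rho z_l+N^{-1/2}\zeta_l$. The equations~\eqref{model} at the
centres therefore read
\[
   \{(1-\rho^2)I+O(N^{-1})\}\,z=\nu_{\rm centres}+O(N^{-1/2})\,\zeta ,
\]
where the error terms are deterministic $(m+1)\times(m+1)$ matrices. Hence $(z,\zeta)$ is centred normal, and, uniformly
in $\rho\in\cR$,
\begin{equation}\label{z-limit}
   \operatorname{Cov}\begin{pmatrix}z\\ \zeta\end{pmatrix}\ \longrightarrow\
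   \begin{pmatrix}(1-\rho^2)^{-2}I&0\\0&I\end{pmatrix}.
\end{equation}
Let $u$ equal $\alpha_l(\rho)$ on the leaves of star~$l$, and zero at the centres. Then $P_\rho u=u$,
$|u|^2=N|\alpha(\rho)|^2$ and $u\TT Z_\rho\nu=u\TT W\e=N\alpha(\rho)\TT z$. For large~$N$, \eqref{z-limit} gives
\[
   V(\rho)^2\ \ge\ \operatorname{Var}(u\TT Z_\rho\nu)/|u|^2\ \ge\ N/2,
\]
and so $v\ge cn$ throughout~$\cR$, by~\eqref{vV}.

\paragraph{The $m$ explanations of the data.}
The deviations of the leaf observations from their star averages are the corresponding deviations of~$\nu$. They involve no
parameters, and are independent of $(z,\zeta)$. The rest of the data consists of the values at the centres and the leaf averages.
These are $(x,\ x'+N^{-1/2}\zeta)$, where
\[
   (x,x')=\Theta(\rho,\beta,z),\qquad x_l:=\beta_l+z_l,\qquad x_l':=\beta_{l-1}+\rho z_l .
\]
The domain and the target of $\Theta$ both have dimension $2m+2$. We show that it covers an open set $m$ times.

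For given $s\in\cR$, the equation $\Theta(s,\beta,z)=(x,x')$ says that $z_l=x_l-\beta_l$ and $T_s\beta=x'-sx$. It has a solution exactly when
$s$ is a zero of
\begin{equation}\label{f-def}
   f_{x,x'}(s):=\alpha(s)\TT(x'-sx)=\sum_{l=1}^m s^{l-1}\{(x_l'-x_0')-s(x_l-x_0)\}.
\end{equation}
The solution is then given by a formula that is smooth in $s$ and linear in $(x,x')$. In particular,
\begin{equation}\label{beta0}
   \beta_0=x_0+(x_0'-x_0)/(1-s).
\end{equation}
Every polynomial of degree $m$ arises in~\eqref{f-def}, with $x_0'-x_0$ still free. Choose $(x,x')$ so that
$x_0'\ne x_0$ and so that $f_{x,x'}$ has $m$ simple zeros in the interior of~$\cR$. After multiplying $(x,x')$ by a small
constant, all $m$ solutions have $\beta\in(-1,1)^m$.

Simple zeros vary smoothly with the coefficients. So, on an open ball $U$ around this point, there are smooth maps
$\varphi_1,\dots,\varphi_m$ into the interior of $\cR\times[-1,1]^m\times\re^{m+1}$ such that $\Theta\circ\varphi_j$ is the identity.
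Each is injective, and has non-singular derivative, by the chain rule. Shrinking~$U$, we can find $a>0$
such that the $\rho$-coordinates of points in different sets $\varphi_j(U)$ differ by more than~$2a$. By~\eqref{beta0}, the same
can be arranged for their $\beta_0$-coordinates.

Now let $(\rho,\beta)$ be uniform on $\cR\times[-1,1]^m$. By \eqref{z-limit} and Scheff\'e's lemma, the law of
$(\rho,\beta,z,\zeta)$ converges in total variation. At a cost of $o(1)$ in every probability, we may replace it by its limit. Then
$\zeta$ is independent of $(\rho,\beta,z)$, which has a positive continuous density~$\pi$ on
$\cR\times[-1,1]^m\times\re^{m+1}$. Shrinking $U$ once more gives $\pi(\varphi_j(w))\,|\det\varphi_j'(w)|\ge c_1>0$ for all $w\in U$ and all~$j$.

Condition on $\zeta$ and on the leaf deviations. An $(m-1)$-list is then a function $\cL(w)$ of
$w=\Theta(\rho,\beta,z)$. Writing $\rho_j(w)$ for the first coordinate of $\varphi_j(w)$, the conditional probability that
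$\dist(\rho,\cL)>a$ is at least
\[
   c_1\int_U\sum_{j=1}^m 1\{\dist(\rho_j(w),\cL(w))>a\}\,dw\ \ge\ c_1\operatorname{vol}(U),
\]
because each member of the list is within $a$ of at most one of the $\rho_j(w)$. The same argument applies to~$\beta_0$.
We have proved the following.

\begin{theorem}\label{T-tree}
For each $m\ge2$, the trees and designs of Example~1 satisfy {\rm(A1)--(A3)} with $\kappa$ fixed. There are
$a,c>0$ such that, for all large~$N$, we have $v\ge cn$ throughout~$\cR$, and yet every $(m-1)$-list $\cL$ satisfies
\[
   \pr\{\dist(\rho,\cL)>a\}\ge c\qquad\text{and}\qquad \pr\{\dist(\beta_0,\cL)>a\}\ge c,
\]
when $\sigma=1$ and $(\rho,\beta)$ is drawn uniformly from $\cR\times[-1,1]^m$.
\end{theorem}

By dominated convergence, every sequence of $(m-1)$-lists is inconsistent on a set of fixed parameters of positive
Lebesgue measure. This applies to maximum likelihood, and to each of the quadratic form estimators of~\cite{BR}.
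If $\rho$ were known, \eqref{tree-lev} shows that generalized least squares would estimate $\beta$ with variance $O(1/n)$.

The failure cannot be detected by comparing two fixed values of~$\rho$. Evaluated at the observed centre values and leaf averages, the
polynomial~\eqref{f-def} takes the value $(\rho-t)\alpha(t)\TT z+N^{-1/2}\alpha(t)\TT\zeta$ at~$t$. Rejecting the
hypothesis $\rho=t$ when this exceeds $N^{-1/4}$ in modulus gives a test whose size tends to zero, and whose power against each fixed
$\rho\neq t$ tends to one, uniformly in~$\beta$.

\subsection{Prescribed aliases}\label{chain}

On the tree, the aliases are random. With weighted edges, they can be fixed in advance, and made almost equally plausible.

\medskip\noindent{\bf Example 2.}
Fix a positive integer~$\Lambda$. Divide the vertices into classes $S_*,S_0,S_1,\dots,S_m$, where $S_0$ consists of a single hub~$h$,
the class $S_m$ has $N$ vertices, and each remaining class has $\Lambda N$ vertices. A vertex of $S_*$ spreads its weight equally over
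the other vertices of~$S_*$. The hub spreads its weight equally over~$S_*$, and a vertex of~$S_l$, $l\ge1$, equally over~$S_{l-1}$.
Then $W$ is block triangular, and its eigenvalues are $1$, $-1/(\Lambda N-1)$ and~$0$.

For a vector $x$, let $\Delta_lx$ be its average over $S_l$ less its average over~$S_*$. Then $\Delta_0Wx=0$ and
$\Delta_lWx=\Delta_{l-1}x$ for $1\le l\le m$. To a polynomial $p(s)=\sum_{l=0}^mp_ls^l$, associate the functional
$\ell_p:=\sum_lp_l\Delta_l$. Expanding $K_s^{-1}$ in powers of $W$ gives
\begin{equation}\label{horner}
   \ell_p(K_s^{-1}u)=\sum_{l=0}^m p^{[l]}(s)\,\Delta_lu,\qquad p^{[l]}(s):=\sum_{i=l}^mp_is^{i-l},
\end{equation}
in which $p^{[0]}=p$ and $p^{[m]}=p_m$.

Let $p$ and $q$ be linearly independent polynomials of degree at most~$m$, with no common real zero. Let $\cS$ be the
$(m+2)$-dimensional space of vectors that are constant on each class. For the columns of~$X$, take a basis of
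\[
   \{x\in\cS\colon\ \ell_p(x)=\ell_q(x)=0\}
\]
whose class values do not depend on~$N$. This space has dimension $m$ and contains~$\bone$, so that (A1) and~(A3) hold.

\paragraph{The leverages and the information.}
Since $K_s\cS=\cS$, the range of $H_s$ consists of those $u\in\cS$ for which \eqref{horner} vanishes for both $p$ and~$q$.
As $(p(s),q(s))\ne(0,0)$, one of these two equations bounds $|u_h|$ by a constant times the largest modulus of the other class values. Hence
\begin{equation}\label{chain-lev}
   \max_i|u_i|\le CN^{-1/2}|u|,
\end{equation}
uniformly for $s\in\cR\cup\{0\}$. This proves~(A2). Taking $s=0$ also shows that the eigenvalues of $X\TT X$ are at least~$cn$. Since
$\ex|\e|^2\le Cn$, the quantity $\ex|b|$ in~\eqref{list-bound} is bounded in~$N$.

Next, we show that, with $\omega:=p'q-pq'$,
\begin{equation}\label{wronskian}
   c\sqrt n\,|\omega(s)|\ \le\ V(s)\ \le\ C\{1+\sqrt n\,|\omega(s)|\},\qquad s\in\cR .
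\end{equation}
Outside column~$h$, the entries of~$W$, and hence those of $Z_s=K_s^{-1}W$, are $O(1/n)$. So
$V(s)^2=|P_sZ_se_h|^2+O(1)$, with a non-negative error term, where $e_h$ is the coordinate vector of the hub. By~\eqref{horner},
$\ell_p(K_s^{-1}e_h)=p(s)$, and differentiating gives $\ell_p(K_s^{-1}Z_se_h)=p'(s)$. The same is true for~$q$. The functional
\[
   u\mapsto q(s)\ell_p(K_s^{-1}u)-p(s)\ell_q(K_s^{-1}u)
\]
vanishes on the range of~$H_s$, and equals $\omega(s)$ at $Z_se_h$. Its norm is $O(n^{-1/2})$, because the terms in
$\Delta_0$ cancel. This gives the lower bound. For the upper bound, write
\[
   (p',q')=\gamma\,(p,q)+\omega\,(q,-p)/(p^2+q^2)
\]
at the point~$s$, with $\gamma$ bounded. Choose $x\in\cS$ with bounded entries such that
$(\ell_p(x),\ell_q(x))=(q,-p)/(p^2+q^2)$. Then $Z_se_h-\gamma e_h-\omega K_sx$ is in the range of~$H_s$, and so
$|P_sZ_se_h|\le C+C\sqrt n\,|\omega|$, as required.

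\paragraph{Choosing the polynomials.}
Given distinct $\rho_1,\dots,\rho_m\in\cR$, put
\[
   p(s):=\prod_{j=1}^m(s-\rho_j),\qquad q(s):=\sum_{j=1}^m\frac1{|p'(\rho_j)|}\,\frac{p(s)}{s-\rho_j}.
\]
Then $q(\rho_j)=\pm1$, and
\[
   \omega(s)=-p(s)^2\Bigl(\frac qp\Bigr)'(s)=\sum_{j=1}^m\frac1{|p'(\rho_j)|}\Bigl(\frac{p(s)}{s-\rho_j}\Bigr)^2
\]
is positive on the whole real line. Thus $v\ge cn$ throughout $\cR$ for large~$N$, by \eqref{wronskian} and~\eqref{vV}.

Let $y^\circ$ denote the vector of deviations of $y$ from its class averages. The kernel of the linear map
\begin{equation}\label{reduced}
   y\mapsto\bigl(y^\circ,\ \sqrt N\,\ell_p(y),\ \ell_q(y)\bigr)
\end{equation}
is the column space of~$X$, so that its value is equivalent to the least squares residuals. Suppose that $\rho=\rho_j$.
Then $y^\circ=\nu^\circ$ outside~$S_*$, and $y^\circ=\nu^\circ/\{1+\rho_j/(\Lambda N-1)\}$ on~$S_*$. The Kullback--Leibler divergence
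between the laws of $y^\circ$ and $\nu^\circ$ is therefore $O(1/N)$. The last two components of~\eqref{reduced} depend only on the class averages
of~$\nu$, and so are independent of~$y^\circ$. They are given by~\eqref{horner} with $u=\nu$. Since $p(\rho_j)=0$ and $p^{[m]}=1$, the
first is $\sqrt N$ times the average of $\nu$ over~$S_m$, plus an independent term of variance $O(1/\Lambda)$, and it does not involve~$\nu_h$. The second is
$\pm\nu_h$, plus an independent term of variance $O(1/N)$. The pair is thus centred normal, with covariance
$I_2+O(\Lambda^{-1}+N^{-1/2})$. By Pinsker's inequality, there is a single law $\Pi$ with
\[
   \dtv(\Pi_{\rho_j},\Pi)\le C(\Lambda^{-1}+N^{-1/2}),\qquad1\le j\le m,
\]
where $C$ depends only on $\rho_1,\dots,\rho_m$. Given $\eta>0$, choose first $\Lambda$ and then $B$ so that the last two terms
in~\eqref{list-bound} sum to less than $\eta$ for all $j$ and all large~$N$.

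Finally, the edge weights can be made symmetric. Let $A$ give weight $1$ to the edges within~$S_*$, weight $\theta$ to those between $h$
and~$S_*$, and weight $\theta^{l+1}$ to those between $S_l$ and~$S_{l-1}$, $l\ge1$. For fixed~$N$, $D^{-1}A\to W$ as $\theta\downarrow0$.
Keeping $X$ unchanged, the leverages and $v$ converge uniformly on~$\cR$, and the terms in~\eqref{list-bound} converge. Taking
$\theta=\theta_N$ small enough, and adjusting $\kappa$ and~$c$, we obtain the following.

\begin{theorem}\label{T-chain}
Let $m\ge2$ and $\eta>0$, let $\rho_1,\dots,\rho_m\in\cR$ be distinct, and put $a:=\frac12\min_{i\ne j}|\rho_i-\rho_j|$. There are
constants $\kappa,B,c>0$, and a sequence of weighted undirected networks and designs with $n\to\infty$ and $W=D^{-1}A$, such that
{\rm(A1)--(A3)} hold, $v\ge cn$ throughout~$\cR$, and every $k$-list $\cL$ satisfies
\[
   \min_{1\le j\le m}\ \inf_{\beta\in[-B,B]^m}\ \pr_{\rho_j,\beta}\{\dist(\rho_j,\cL)<a\}\ \le\ \frac km+\eta ,
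\]
even when $\sigma=1$ is known.
\end{theorem}

For instance, with an intercept and one covariate, it can be impossible to decide between $\rho=0.9$ and $\rho=-0.9$ with both error
probabilities below $0.49$ for all~$\beta$, although $v(\rho)^{-1/2}$ is of order $n^{-1/2}$ on the whole of $[-0.9,0.9]$.

\medskip\noindent{\bf Example 3.}
The same network shows why $\delta$ is needed in Theorem~\ref{T-lower}. Suppose that $0\in\cR$, and take $q=1$ and $p(s)=s^k$, where
$2\le k\le m$. By \eqref{vV} and~\eqref{wronskian}, $cns^{2k-2}-C\le v(s)\le C(1+ns^{2k-2})$, and hence
\[
   \delta(0)\asymp n^{-1/(2k)} .
\]
This lies strictly between the Cram\'er--Rao scale $\{\Tr(W^2+WW\TT)\}^{-1/2}\asymp n^{-1/2}$ of~\cite{BR} and the scale
$\max\{1,v(0)\}^{-1/2}\asymp1$.

\section{Estimation using a polynomial}\label{estimation}

In this section, we assume (A1)--(A3), and construct an $m$-list whose error is $O_P(\delta(\rho))$.

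\subsection{A list of $m$ candidates}\label{procedure}

Let $J$ be the orthogonal projection onto the span of the columns of $X$ and~$WX$, and let $Q:=I-J$. The rank of $J$ is at most
$2m-1$, and its range contains that of every~$H_s$. The residual $P_sK_sy$ therefore splits into the orthogonal parts $QK_sy$ and
$(J-H_s)K_sy$. From the first, we form a preliminary estimate $\trho$, defined as the smallest minimizer over $s\in\cR$ of
\begin{equation}\label{pilot}
   |QK_sy|\,/\,(\det K_s)^{1/n}.
\end{equation}
This is maximum likelihood with the common factor restriction dropped. The second part carries that restriction.

To clear its denominator, change basis so that $X=[\bone,X']$, and put $X_s:=[\bone,K_sX']$. For $s\in\cR$, this matrix has the same column
space as~$K_sX$. Define
\[
   G(s):=\det(X_s\TT X_s)\Big/\max_{t\in\cR}\det(X_t\TT X_t).
\]
For any vector $u$, the product $\det(X_s\TT X_s)\,|P_su|^2$ is the Gram determinant of $[X_s,u]$. Hence $G(s)$, and by polarization the
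entries of $G(s)P_s$, are polynomials of degree at most $2m-2$. Taking $u=JK_sy$ shows that
\begin{equation}\label{Psi}
   \Psi(s):=G(s)\,|(J-H_s)K_sy|^2+(s-\trho)^2\,|QWy|^2
\end{equation}
extends to a polynomial of degree at most $2m$ that is non-negative on~$\re$.

\medskip\noindent{\bf Procedure.}
\begin{description}
\item[Input:] the matrices $W$ and $X$, the interval $\cR$ and the data $y$.
\item[Function:] find $\trho$ from \eqref{pilot}, and form the polynomial $\Psi$ in \eqref{Psi}.
\item[Solution:] let $\widehat\cL$ be the set of local minimizers of the restriction of $\Psi$ to~$\cR$, end points being allowed.
If $\Psi$ is constant, let $\widehat\cL:=\{\trho\}$.
\end{description}

A non-constant $\Psi$ tends to infinity in both directions, and has at most $m$ local minimizers on~$\re$. If an end point of $\cR$
belongs to~$\widehat\cL$, then one of these lies at or beyond that end point. Thus $\widehat\cL$ is an $m$-list.

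\subsection{The accuracy of the list}\label{accuracy}

Let $t$ be the true correlation, and write $\delta:=\delta(t)$. Adding a combination of the columns of~$X$ to $y$, or rescaling~$y$, does
not change the list. So we may take $\beta=0$ and $\sigma=1$, and then
\[
   K_sy=\nu-(s-t)Z_t\nu,\qquad Wy=Z_t\nu .
\]
We begin with two elementary bounds. First, $K_sX=(K_sK_r^{-1}H_r)K_rX$ for $r,s\in\cR$. Hence \eqref{lev} gives $|K_sXx|\le C|K_rXx|$ for all~$x\in\re^m$, and taking
determinants gives
\begin{equation}\label{G-bound}
   c\le G(s)\le1,\qquad s\in\cR .
\end{equation}
Secondly, for any deterministic matrix $M$,
\begin{equation}\label{small-ball}
   \|M\|_F=O_P(|M\nu|).
\end{equation}
Indeed, if $\|M\|_F=1$, then $\ex\exp\{-|M\nu|^2/(2x^2)\}=\det(I+x^{-2}M\TT M)^{-1/2}\le x$ for $x>0$, so that
$\pr(|M\nu|\le x)\le x\sqrt e$.

Two further estimates are proved in the Appendix. The preliminary estimate need not be consistent, but Appendix~\ref{app-pilot} shows that
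\begin{equation}\label{pilot-bound}
   |\trho-t|\,|QWy|^2=O_P(1+V(t)),
\end{equation}
and $1+V(t)\le C/\delta$, by \eqref{vV} and~\eqref{delta-range}. Appendix~\ref{app-growth} shows that there is a constant $c_0>0$
such that, if $\delta\le c_0$, then
\begin{equation}\label{growth}
   \|P_{s_0}Z_t\|_F\ge c/\delta\quad\text{for some non-random $s_0\in\cR$ with $|s_0-t|\le\delta$}.
\end{equation}
If $\delta>c_0$, every point of $\cR$ is within $C\delta$ of~$t$. So suppose that $\delta\le c_0$.

Put $F(s):=G(s)|P_sZ_t\nu|^2$, a non-negative polynomial of degree at most $2m-2$. Apply the inequality
$|u-u'|^2\ge\frac12|u'|^2-|u|^2$ to the first term of~\eqref{Psi}, and expand the second about~$t$. Since $G\le1$ and
$|P_sZ_t\nu|^2=|(J-H_s)Z_t\nu|^2+|QWy|^2$, we obtain
\begin{equation}\label{Psi-diff}
   \Psi(s)-\Psi(t)\ \ge\ \tfrac12(s-t)^2F(s)-2|J\nu|^2-2|s-t|\,|\trho-t|\,|QWy|^2,\qquad s\in\cR .
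\end{equation}
Given $\eta>0$, it follows from \eqref{G-bound}--\eqref{growth} that there is $\Gamma=\Gamma(\eta,m,\kappa,\cR)$ such that, with probability at least $1-\eta$,
\[
   |J\nu|^2\le\Gamma,\qquad|\trho-t|\,|QWy|^2\le\Gamma/\delta,\qquad F(s_0)\ge1/(\Gamma\delta^2).
\]
Work on this event, and let $L\ge1$. All norms on the polynomials of degree at most $2m-2$ are equivalent. After rescaling, this shows that
the maximum of $F$ on $[t+L\delta,t+2L\delta]$ is at least $c$ times its maximum on $[t-L\delta,t+L\delta]$, and so is at least $cF(s_0)$.
If $t+2L\delta\in\cR$, let $s_+$ be a point at which the former maximum is attained. Then \eqref{Psi-diff} gives
\[
   \Psi(s_+)-\Psi(t)\ \ge\ \frac{cL^2}{2\Gamma}-2\Gamma-4L\Gamma\ >\ 0,
\]
once $L$ is large enough in terms of $\Gamma$ and~$m$. If $t+2L\delta\notin\cR$, let $s_+$ be the right end point of~$\cR$. Define $s_-$ in the same way to the left of~$t$.

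Each of $s_-$ and $s_+$ either is an end point of $\cR$ or has a larger value of $\Psi$ than $t$ has. A minimizer of $\Psi$ on $[s_-,s_+]$ is therefore a
local minimizer on~$\cR$, and it lies within $2L\delta$ of~$t$. If $\Psi$ is constant, then $[s_-,s_+]=\cR$, which contains~$\trho$. In
either case, $\dist(t,\widehat\cL)\le2L\delta$.

The regression is recovered at the same time. Let $\hat\beta_s$ be the generalized least squares estimate computed with correlation~$s$. Then
\[
   K_sX(\hat\beta_s-\beta)=\sigma H_s\{\nu-(s-t)Z_t\nu\}.
\]
By (A2), the entries of this vector are at most $\sigma\sqrt{\kappa/n}\,(|J\nu|+|s-t|\,|Z_t\nu|)$ in modulus, simultaneously for all $s\in\cR$. Here
$|Z_t\nu|=O_P(\sqrt n)$. Since $\|K_s^{-1}\|_\infty\le C$ and $n^{-1/2}\le C\delta$, we reach the following result.

\begin{theorem}\label{T-upper}
Assume {\rm(A1)--(A3)}. The list $\widehat\cL$ has at most $m$ elements. For each $\eta>0$, there is a constant $C_\eta$, depending only on
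$\eta,m,\kappa$ and~$\cR$, such that, for all $\rho\in\cR$, $\beta\in\re^m$ and $\sigma>0$, with probability at least $1-\eta$, some
$s\in\widehat\cL$ satisfies
\[
   |s-\rho|+\sigma^{-1}\max_i\bigl|\{X(\hat\beta_s-\beta)\}_i\bigr|\ \le\ C_\eta\,\delta(\rho)\ \le\ \frac{C_\eta}{\max\{1,v(\rho)\}^{1/2}} .
\]
\end{theorem}

\paragraph{When one candidate is enough.}
Since $J-H_\rho$ has rank at most $m-1$, we have $\|QZ_\rho\|_F^2\ge V(\rho)^2-(m-1)\|P_\rho Z_\rho\|_{\rm op}^2$. If
\begin{equation}\label{diagnostic}
   2(m-1)\,\|P_\rho Z_\rho\|_{\rm op}^2\ \le\ \|P_\rho Z_\rho\|_F^2,
\end{equation}
then \eqref{small-ball}, \eqref{pilot-bound} and~\eqref{vV} show that $\trho$ itself has error $O_P(\max\{1,v(\rho)\}^{-1/2})$. Condition~\eqref{diagnostic}
can be checked from $W$ and $X$ for each $\rho\in\cR$. It holds for large $n$ if the operator norm of $Z_\rho$ is bounded and $v(\rho)\to\infty$. This explains why
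aliases do not appear when the row and column sums of $W$ and $K_\rho^{-1}$ are bounded.

\section{Conclusion}\label{conclusion}

Under (A1)--(A3), with $m$, $\kappa$ and $\cR$ fixed, the precision proposed in Conclusion~3 of~\cite{BR} can always be achieved by the best of $m$
candidates. Theorems \ref{T-lower} and~\ref{T-upper} identify the local minimax rate in probability as~$\delta(\rho)$, and show that a longer list of
bounded length gains only a constant factor. Theorems \ref{T-tree} and~\ref{T-chain} show that, with one candidate fewer, even consistency
can be lost, although $v$ has the largest possible order. The number of candidates needed in the worst case is thus exactly the number of
regressors, counting the intercept. We have not determined whether $m$ candidates still suffice when $W$ has non-real eigenvalues and negative
correlations are allowed, or when (A2) is dropped.

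\section*{Appendix}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{The preliminary estimate}\label{app-pilot}

We prove \eqref{pilot-bound}. Put
\[
   \mu:=n^{-1}\Tr Z_t,\qquad Y:=Z_t-\mu I,\qquad\tau:=\|QY\|_F,\qquad d:=\trho-t,
\]
and note that $|\mu|\le C$ and $|d|\le2$. The function $g(s):=(\det K_s)^{1/n}$ is positive, and
$g''/g=(n^{-1}\Tr Z_s)^2-n^{-1}\Tr(Z_s^2)\le0$ on~$\cR$, by~\eqref{concave}. (This trace inequality also underlies the unimodality of the likelihood in
the network effects model, studied by Hillier and Martellosio~\cite{HM}.) Thus $0<g(\trho)/g(t)\le1-d\mu$. Comparing the values of~\eqref{pilot} at $\trho$ and at~$t$ gives
\[
   |(1-d\mu)Q\nu-d\,QY\nu|^2=|QK_{\trho}\,y|^2\le(1-d\mu)^2|Q\nu|^2 .
\]
Expanding the square, we find that
\begin{equation}\label{A-basic}
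   |d|\,|QY\nu|^2\le C\,|\nu\TT QY\nu| .
\end{equation}

The quadratic form $\nu\TT QY\nu$ has variance at most $2\tau^2$. Since $\Tr Y=0$, its mean is
\[
   \Tr(QY)=\mu\Tr J-\Tr(H_tZ_t)-\Tr\{(J-H_t)P_tZ_t\},
\]
which is at most $C+\sqrt m\,V(t)$ in modulus, by \eqref{lev} and Cauchy--Schwarz. Also
\[
   \tau^2=\|QZ_t\|_F^2-2\mu\Tr(QY)-\mu^2\Tr Q\ \le\ C(1+V(t))^2 .
\]
Hence \eqref{A-basic} and~\eqref{small-ball} give
\begin{equation}\label{A-tau}
   |d|\,\tau^2=O_P(1+V(t)).
\end{equation}
Now $QWy=QY\nu+\mu Q\nu$, so that $|QWy|^2=O_P(\tau^2+n\mu^2)$. In view of~\eqref{A-tau}, it remains to show that
\begin{equation}\label{A-mu}
   n\mu^2\le C(1+\tau^2).
\end{equation}

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of~$W$. They lie in the closed unit disc and sum to zero. Put $T:=\sum_i|\lambda_i|^2\le n$, and let
$\xi_i:=\lambda_i/(1-t\lambda_i)$ be the eigenvalues of~$Z_t$. Then
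\[
   n|\mu|=\Bigl|\sum_i(\xi_i-\lambda_i)\Bigr|=\Bigl|\sum_i\frac{t\lambda_i^2}{1-t\lambda_i}\Bigr|\le CT,
\]
so that $n\mu^2\le CT^2/n$. On the other hand, $|\xi_i-\xi_j|\ge|\lambda_i-\lambda_j|/4$, and summing the squares over all pairs gives
$\sum_i|\xi_i-\mu|^2\ge T/16$.

We use two classical inequalities. Weyl's inequality~\cite{Weyl} states that, if $\phi(e^x)$ is convex and increasing, then the sum of $\phi$ over
the moduli of the eigenvalues of a matrix is at most its sum over the singular values. We take $\phi(x)=\log(1+x^2)$. Fischer's inequality
\cite[Section~7.8]{HJ} bounds the determinant of a positive definite matrix by the product of the determinants of two complementary diagonal blocks. Since
the eigenvalues $\xi_i-\mu$ of $Y$ are bounded, these give
\begin{align*}
   cT\ \le\ \sum_i\log(1+|\xi_i-\mu|^2)\ &\le\ \log\det(I+YY\TT)\\
     &\le\ \log\det(I+QYY\TT Q)+\log\det(I+JYY\TT J)\\
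     &\le\ \tau^2+2m\log(1+\|Y\|_F^2)\ \le\ \tau^2+C\log n .
\end{align*}
If $\tau^2\ge\log n$, then $T^2/n\le T\le C\tau^2$. Otherwise, $T^2/n\le C(\log n)^2/n\le C$. This proves \eqref{A-mu}, and hence~\eqref{pilot-bound}.

\subsection{The growth of the criterion}\label{app-growth}

We prove \eqref{growth}. Take $c_0$ smaller than both $1$ and the length of~$\cR$. Then the interval $\cR_t:=\cR\cap[t-\delta,t+\delta]$ has length at least~$\delta$. Put
\[
   E_s:=(s-t)P_sZ_t,\qquad e_*:=\max_{s\in\cR_t}\|E_s\|_F .
\]
It is enough to show that $e_*\ge c$, and we may suppose that $e_*\le1/2$.

We have $P_sK_sK_t^{-1}=P_s-E_s=P_s(I-E_s)$. Multiplying the identity in~\eqref{deriv} on the right by $K_t^{-1}$ therefore gives
\[
   P_s(P_s'-E_s')=-P_sZ_sP_s(I-E_s).
\]
For $s\in\cR_t$, the inverse of $I-E_s$ has operator norm at most~$2$. Using \eqref{lev} and~\eqref{deriv}, it follows that
\begin{equation}\label{A-V}
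   V(s)\le\|P_sZ_sH_s\|_F+\|P_sZ_sP_s\|_F\le C+2\|E_s'\|_F,\qquad s\in\cR_t .
\end{equation}

Markov's inequality states that a polynomial $f$ of degree~$k$, on an interval of length~$l$, satisfies $\max|f'|\le2k^2l^{-1}\max|f|$. By
duality, it also holds for matrix polynomials in the Frobenius norm. Apply it to $G$ on~$\cR$, and to $G(s)E_s$, which has degree at most $2m-1$,
on~$\cR_t$. Together with~\eqref{G-bound}, this gives
\[
   \|E_s'\|_F=\frac{\|\{G(s)E_s\}'-G'(s)E_s\|_F}{G(s)}\le\frac{Ce_*}\delta,\qquad s\in\cR_t .
\]
Since $\delta<1$, there is $s\in\cR_t$ with $v(s)=\delta^{-2}$. At this point, \eqref{vV} and~\eqref{A-V} yield $1\le C\delta+Ce_*$. If $c_0$ is small enough, then
$e_*\ge1/(2C)$, completing the proof.

\end{document}
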